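# Honest Confidence Regions of Optimal Order after Regularized Selection, for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence regions built around sparse estimators can be much shorter than the least squares region, but their coverage is typically guaranteed only at a fixed parameter. We determine how much shortening is possible when coverage is required uniformly. We work in the Gaussian linear model with known variance and error level at most 1/16. For any design and any seminorm, the smallest radius that an honest confidence ball can have on a full-rank submodel equals, up to a universal constant, the oracle critical value plus an explicit functional of the Gram matrix. A perturbation procedure, applied after any selector of full-rank submodels, is honest in finite samples. When the selected model contains the truth, its radius is, with high probability, within a factor 17 of the optimum for that model. The proof shows that averaging over Gaussian perturbations makes the second moment bound for signal detection attainable up to any factor above $\sqrt2$. For simultaneous intervals in a full-rank design, the functional is given by a finite convex program. Under coverage at every parameter, no such design allows the longest standardized interval to be shortened by more than order $(\log p)^{1/4}$, and some designs attain this order.

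KEY WORDS: Honest confidence region; Oracle property; Perturbation resampling; Reverse hypercontractivity; Simultaneous inference.

## 1. INTRODUCTION

A study of many candidate markers usually reports a short list of effects together with their uncertainty. Regularized estimators such as the SCAD (Fan and Li 2001) and the adaptive LASSO (Zou 2006) supply the list. If most markers are inactive, one would like the accompanying confidence region to be smaller than that of ordinary least squares (OLS). How much smaller it can be should depend on the correlations among the markers.

Minnier, Tian and Cai (2010) constructed such regions by perturbation resampling. Their simultaneous region replaces the intervals of apparently inactive markers by $\{0\}$, and they discuss its length relative to the OLS region for independent and for correlated covariates. Their justification keeps the parameter fixed. This restriction matters, because regions centered at sparse estimators must be large if they are *honest*, that is, if they have the stated coverage at every parameter (Pötscher 2009). Their comparison thus raises a question that it does not answer. For the design at hand, how small can an honest region be when the truth lies in a sparse model?

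The answer is known for particular losses and designs. Li (1989), Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006) treated Euclidean balls. Low (1997) and Genovese and Wasserman (2008) gave limits for pointwise and maximum losses. Nickl and van de Geer (2013) and Cai and Guo (2017) treated sparse regression with well-conditioned random designs, and Zhou, Li and Zhou (2019) treated prediction loss. Ning and Cheng (2020) obtained sparse regions under a minimum signal strength, and Zrnic and Fithian (2022) shortened the intervals of selected targets. The optimality results in this literature match a prior chosen for the problem with a test chosen for the same problem. We know of none that covers every design and every loss.

In this paper we give such a result, up to universal constants, for Gaussian errors with known variance and error level at most 1/16. The optimal honest radius on a full-rank submodel is the oracle critical value plus an *overlap radius* computed from the Gram matrix (Theorem 1). A perturbation procedure is honest after any selection of such a model, and attains this order when the selected model contains the truth (Theorem 3). A less explicit characterization covers all vectors of a given sparsity, with no condition on signal strength (Theorem 4). For simultaneous intervals in full-rank designs we obtain a finite convex program and a sharp order for the largest possible gain over OLS (Theorems 5 and 6).

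Several ingredients are borrowed. Estimating a submodel and testing its residual follows Baraud (2004) and Robins and van der Vaart (2006). The second moment lower bound is classical (Ingster and Suslina 2003), and Addario-Berry et al. (2010) studied it for general signal classes. Our converse to it, Theorem 2, is deduced from the reverse hypercontractive inequality of Borell (1982). Liu, van Handel and Verdú (2020) used that inequality to amplify events of small probability in coding problems. The constant $\sqrt2$ in Theorem 2 is familiar from Gaussian multiplicative chaos, where related overlap conditions are studied (Kahane 1985; Shamov 2016). Splitting Gaussian data by adding and subtracting noise is also standard (Rasines and Young 2023).

Section 2 presents the procedures and their optimality. Section 3 specializes to simultaneous intervals, and Section 4 evaluates two designs. Section 5 discusses limitations. All proofs are in the Appendix.

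## 2. PERTURBATION PROCEDURES

We observe $y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix and $p$ may exceed $n$. Error is measured by a seminorm $\|\cdot\|$ on $\mathbb R^p$, such as the largest standardized coefficient, a single coefficient, or prediction error. The Euclidean norm is written $|\cdot|$.

A *region* is a ball $\{b:\|b-\hat c\|\le\hat R\}$ whose center and radius $\hat R\in[0,\infty]$ are measurable functions of $y$ and of independent randomization. For $\mathcal B_0\subset\mathcal B$, let $R^*(\mathcal B_0,\mathcal B)$ be the infimum of those $\rho$ for which some region satisfies

$$\inf_{\beta\in\mathcal B}P_\beta(\|\hat c-\beta\|\le\hat R)\ge1-\alpha,\qquad \inf_{\beta\in\mathcal B_0}P_\beta(\hat R\le\rho)\ge1-\alpha. \tag{1}$$

Thus coverage is required on $\mathcal B$ and shortness on $\mathcal B_0$.

### 2.1 Conditions

The following conditions are assumed in all results on regions, except as modified in Corollary 1.

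**C1.** $\epsilon\sim N(0,I_n)$. Any known variance can be scaled to one.

**C2.** $\mathcal B$ is a nonempty cone, meaning that it is closed under multiplication by real numbers. Examples are $\mathbb R^p$ and the $k$-sparse vectors.

**C3.** $0<\alpha\le1/16$.

**C4.** Every model $S\subset\{1,\ldots,p\}$ that is considered or selected has $X_S$ of full column rank. The empty model is allowed.

Throughout, $a=\log\{1/(3\alpha)\}$ and $u_0=2\log(4/\alpha)$. By C3, $a\ge\log(16/3)$ and $u_0\le5a$.

### 2.2 The Optimal Radius

Let $V_S$ be the vectors supported on $S$. Our benchmark is

$$R_S^*=R^*(V_S,\mathcal B+V_S),$$

the best radius available to a statistician who is told which model to favor but must remain honest. For $\mathcal B=\mathbb R^p$, honesty is over all of $\mathbb R^p$. For the $k$-sparse cone, it allows $k$ nonzero coefficients outside $S$.

Let $X_S^+y\in V_S$ be the least squares estimate in model $S$, and let $Q_S$ be the projection onto the orthogonal complement of the columns of $X_S$. The oracle critical value $\gamma_S(t)$ is the $(1-t)$ quantile of $\|X_S^+\epsilon\|$. The possible omitted-variable biases form, up to sign, the cone

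$$\mathcal D_S=\{\beta-X_S^+X\beta:\beta\in\mathcal B\}.$$

For $u>0$, define the *overlap radius*

$$r_S(u)=\sup\Big\{\min_l\|b_l\|:\ \sum_{l,m}w_lw_m\exp(b_l^{\mathsf T}X^{\mathsf T}Xb_m)\le e^u\Big\}. \tag{2}$$

The supremum is over finitely many $b_l\in\mathcal D_S$ and positive weights $w_l$ summing to one.

**Theorem 1.** *Under C1–C4, for every design and seminorm,*

$$\max\{\gamma_S(2\alpha),\ r_S(a)/2\}\ \le\ R_S^*\ \le\ \gamma_S(\alpha/2)+2r_S(u_0)\ \le\ 12R_S^*.$$

The first term is the cost of estimation in the true model. The second is the cost of honesty. The constants do not depend on $n$, $p$, $X$, $S$, $\mathcal B$, the seminorm or $\alpha$.

### 2.3 Averaging over Perturbations

The main step is to construct a test when all that is known is that every prior has a large second moment. Let $H$ be a Euclidean space and $\xi$ a standard normal vector in $H$. For a finitely supported prior $\mu=\sum_l w_l\delta_{v_l}$ and a nonempty set $\Theta\subset H$, put

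$$\mathcal E(\mu)=\sum_{l,m}w_lw_me^{\langle v_l,v_m\rangle},\qquad K(\Theta)=\inf\{\mathcal E(\mu):\mu\text{ supported on }\Theta\}.$$

We call $\mathcal E(\mu)$ the energy of $\mu$. It is the squared norm in $L^2\{N(0,I)\}$ of $\sum_lw_lL_{v_l}$, where $L_v(x)=\exp(\langle v,x\rangle-|v|^2/2)$.

Let $h$ be the element of smallest norm in the closed convex hull of $\{L_v:v\in\Theta\}$. Then $h\ge0$ and $Eh(\xi)^2=K(\Theta)$. The projection theorem gives $Eh(\xi)L_v(\xi)\ge K(\Theta)$ for each $v\in\Theta$. Hence $f_\Theta=h/K(\Theta)^{1/2}$ satisfies

$$Ef_\Theta(\xi)^2=1,\qquad \{Ef_\Theta(v+\xi)\}^2\ge K(\Theta)\quad(v\in\Theta). \tag{3}$$

A large mean under the alternative need not give any power, since it may come from an extremely rare event. We overcome this by squaring the statistic and averaging it over perturbed data. For measurable $f\ge0$ and $\lambda>\sqrt2$, set

$$g_{f,\lambda}(z)=E\,f\Big(\frac{z+(\lambda^2-1)^{1/2}\xi}{\lambda}\Big)^2. \tag{4}$$

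**Lemma 1.** *Let $Z\sim N(\theta,I)$ and $q=\lambda^2/2-1$. Then*

$$E\,g_{f,\lambda}(Z)=Ef(\theta/\lambda+\xi)^2,\qquad E\,g_{f,\lambda}(Z)^{-q}\le\{Ef(\theta/\lambda+\xi)\}^{-2q}.$$

**Theorem 2.** *Let $\Theta\subset H$ be any nonempty set, and observe $Z\sim N(\theta,I)$.*

1. *A test of $\theta=0$ with size $t$ and power at least $\pi$ throughout $\Theta$ satisfies $\pi^2\le K(\Theta)\,t$.*
2. *For every $\lambda>\sqrt2$, there is a test of $\theta=0$ against $\theta\in\lambda\Theta$ whose two error probabilities are both at most $K(\Theta)^{-(1-2/\lambda^2)}$.*
3. *For every $0<\lambda<\sqrt2$, there are sets $\Theta_N$ with $K(\Theta_N)\to\infty$ for which the minimax sum of errors against $\lambda\Theta_N$ tends to one.*

### 2.4 A Region after Regularized Selection

We first construct a region for a fixed model $S$. Suppose that $0<r_S(u_0)<\infty$. For $k=0,1,\ldots$, let

$$u_k=4^ku_0,\qquad \Theta_k=\{Xb:b\in\mathcal D_S,\ \|b\|\ge r_S(u_k)\}.$$

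These sets lie in $H=\mathrm{range}(Q_S)$. Let $g_k$ be (4) with $f=f_{\Theta_k}$ and $\lambda=2$. Let $\hat k$ be the smallest $k$ for which $g_k(Q_Sy)\le e^{u_k/2}$. The region has

$$\hat c=X_S^+y,\qquad \hat R=\gamma_S(\alpha/2)+2r_S(u_{\hat k}). \tag{5}$$

If no such $k$ exists, or if $r_S(u_0)=\infty$, take $\hat R=\infty$. If $r_S(u_0)=0$, omit the second term.

To let the data choose the model, proceed as follows.

1. Draw $\xi_0\sim N(0,I_n)$ and form $y^+=y+\xi_0$ and $y^-=y-\xi_0$.
2. Select $\hat S$ from $y^+$ by any method, for example the adaptive LASSO tuned by BIC.
3. Apply (5) to $y^-/\sqrt2$ with $S=\hat S$, and multiply the center and radius by $\sqrt2$.

Write $\Delta=|Q_{\hat S}X\beta|$ for the size of the omitted signal.

**Theorem 3.** *Under C1–C4, the following hold for every selector and every $\beta\in\mathcal B$, conditionally on $y^+$.*

1. *The region contains $\beta$ with probability at least $1-\alpha$.*
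2. *If $\Delta=0$, then $\hat R\le17R^*_{\hat S}$ with probability at least $1-\alpha/4$.*
3. *For any $\Delta$, $\hat R\le(41+9\Delta)R^*_{\hat S}$ with probability at least $1-\alpha/4$.*

Coverage therefore needs no selection consistency. If the selector applied to $y^+$ is consistent, the radius has the best order that any honest method could achieve with knowledge of the true support.

The construction also applies to working models through a normal approximation.

**Corollary 1.** *Let $\tilde\beta$ estimate $\beta\in\mathcal B$, and let $\hat\Sigma$ be a random positive definite matrix with rational entries. In place of C1, suppose that they can be coupled with $\zeta\sim N(0,I_p)$, independent of $\hat\Sigma$, so that*

$$E\min\{1,|n^{1/2}\hat\Sigma^{-1/2}(\tilde\beta-\beta)-\zeta|\}\le\eta .$$

*Apply the procedure to $X=(n/2)^{1/2}\hat\Sigma^{-1/2}$ and $y=X\tilde\beta+\xi'/\sqrt2$, where $\xi'$ is independent standard normal. Then each unconditional failure probability implied by Theorem 3 increases by at most $\eta$. Here $R_S^*$ refers to the Gaussian model with this design.*

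For fixed $p$, one can take $\eta\to0$ whenever $n^{1/2}(\tilde\beta-\beta)\to_dN(0,\Sigma)$ with $\Sigma$ positive definite and $\hat\Sigma$ is a consistent estimate from a separate pilot sample. The normal limit holds for the unpenalized estimator under the conditions of Minnier et al. (2010), whether or not the working model is correct.

### 2.5 Weak Signals

One may instead require shortness on a whole cone $\mathcal B_0\subset\mathcal B$, such as all $s$-sparse vectors. Let $e_0$ be the infimum of those $x$ for which some estimator satisfies $P_\beta(\|\hat\beta-\beta\|\le x)\ge1-2\alpha$ throughout $\mathcal B_0$. Put

$$A_c=\{\beta\in\mathcal B_0:\|\beta-c\|\le2e_0\},\qquad F_c(r)=\{\beta\in\mathcal B:\|\beta-c\|\ge r\}.$$

Write $p_\mu$ for the marginal density of $y$ under a prior $\mu$. Let $\delta$ be the supremum of those $r\ge0$ for which, for some $c$, there are finitely supported priors $\mu_0$ on $A_c$ and $\mu_1$ on $F_c(r)$ with $\int p_{\mu_1}^2/p_{\mu_0}\le1/(3\alpha)$.

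**Theorem 4.** *Under C1–C3, if $0<e_0<\infty$, then $\delta/4\le R^*(\mathcal B_0,\mathcal B)\le7\delta$.*

Once the estimation rate is known, the usual two-prior chi-square argument thus gives the correct order for every design, without a minimum signal strength.

## 3. SIMULTANEOUS INTERVALS

In this section $X$ has full column rank, $\mathcal B=\mathbb R^p$, and

$$\|\beta\|=\max_{j\le N}|c_j^{\mathsf T}\beta|. \tag{6}$$

A region is then a family of simultaneous intervals for $N$ contrasts. The *standardized maximum norm* has $N=p$ and divides each coefficient by its OLS standard error.

Let $H_S=\mathrm{range}(Q_SX)$, $t_j=Q_SX(X^{\mathsf T}X)^{-1}c_j$ and $t_{N+j}=-t_j$. Discard any $t_j$ that vanish. If all vanish, then $r_S=0$. Otherwise, for $r>0$, consider the program

$$K_S(r)=\inf\sum_{j,k}w_jw_k\exp\Big(\frac{\langle m_j,m_k\rangle}{w_jw_k}\Big), \tag{7}$$

subject to $w_j>0$, $\sum_jw_j=1$, $m_j\in H_S$ and $\langle t_j,m_j\rangle\ge rw_j$.

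**Theorem 5.** *In this setting, (7) is a convex program and $r_S(u)=\sup\{r:K_S(r)\le e^u\}$. For each $k$, the infimum $K(\Theta_k)$ is attained by a prior $\sum_jw_j\delta_{v_j}$ with at most $2N$ atoms, and*

$$g_k(z)=\frac1{K(\Theta_k)}\sum_{i,j}w_iw_j\exp\Big\{\langle v_i,v_j\rangle+\frac{\langle v_i+v_j,z\rangle}2-\frac{|v_i+v_j|^2}8\Big\}.$$

The perturbation average is therefore available in closed form. The next result limits the gain over OLS. Let $\gamma_{\rm OLS}$ be the $(1-\alpha)$ quantile of $\|(X^{\mathsf T}X)^{-1}X^{\mathsf T}\epsilon\|$.

**Theorem 6.** *Under C1 and C3, for every design of full column rank, every seminorm (6) and every nonempty cone $\mathcal B_0$,*

$$R^*(\mathcal B_0,\mathbb R^p)\ge\frac{\gamma_{\rm OLS}}{6(\log4N)^{1/4}}.$$

*For the standardized maximum norm, with $\Omega$ the correlation matrix of the OLS estimates, we also have*

$$R^*(\mathcal B_0,\mathbb R^p)\ge\tfrac12\{\log(p^2/\mathrm{tr}\,\Omega^2)\}^{1/2}.$$

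Every norm on $\mathbb R^p$ is within a factor 2 of one of the form (6) with $N\le5^p$. The first bound therefore limits the gain in any norm to order $p^{1/4}$, the order familiar for Euclidean balls (Li 1989).

## 4. EXAMPLES: COMPOUND SYMMETRY AND COLLINEARITY

We use the standardized maximum norm, $\mathcal B=\mathbb R^p$ and a fixed $\alpha\le1/16$.

**Compound symmetry.** Let $p\ge3$, and let $X^{\mathsf T}X$ be proportional to $(1-\varrho)I+\varrho\mathbf{11}^{\mathsf T}$ with $0\le\varrho<1$. This is the population structure in the simulations of Minnier et al. (2010). Inverting the matrix shows that the off-diagonal entries of $\Omega$ are at most $1/(p-1)$ in absolute value, so $\mathrm{tr}\,\Omega^2\le2p$. Theorem 6 and the Bonferroni inequality give

$$\tfrac12\{\log(p/2)\}^{1/2}\le R_S^*\le\{2\log(p/\alpha)\}^{1/2}$$

for every $S$. Sparsity saves at most a constant factor in these designs.

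**A few near-dependencies.** Let $p=2^d$, and let the rows of the $p\times d$ matrix $U$ be all vectors in $\{\pm d^{-1/2}\}^d$. Put $\kappa=d^{-1/2}$ and choose $X$ with

$$(X^{\mathsf T}X)^{-1}=(1-\kappa)UU^{\mathsf T}+\kappa I.$$

The covariates then satisfy $d$ approximate linear relations, and every OLS standard error equals one.

**Proposition 1.** *For this design, as $d\to\infty$, $\gamma_{\rm OLS}\asymp(\log p)^{1/2}$, whereas $R_S^*\asymp(\log p)^{1/4}$ uniformly over $|S|\le p/(2d)$.*

The order in Theorem 6 is thus attained. By Theorem 3, honest simultaneous intervals can be shorter than the OLS intervals by an unbounded factor when a sufficiently small correct model is selected.

## 5. DISCUSSION

The size of an honest region on a sparse model is governed by two quantities. One is the oracle estimation error. The other is the largest bias that can be hidden by a prior with small second moment. No other obstruction changes the order, whatever the design or seminorm.

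The results have several limits. The constants are not optimized and are too large to promise gains at moderate $p$. The lower bounds concern Gaussian errors with known variance, and Corollary 1 transfers only the guarantees of the procedure. Our criterion is the radius, which for simultaneous intervals is the largest standardized half-length. We do not characterize the average length considered by Minnier et al. (2010).

The radius bound in Theorem 3 deteriorates with the omitted signal. Theorem 4 avoids this, but its procedure is built for a specified $\mathcal B_0$ and is not explicit. Finally, we have reduced (2) to a finite convex program only in the setting of Section 3.

## APPENDIX

We write $z_t$ for the upper $t$ quantile of $N(0,1)$. We use two standard facts.

First, a Lipschitz function of a standard normal vector, with Lipschitz constant $s$, exceeds its median by more than $sz_t$ with probability at most $t$, for $t\le1/2$ (Borell 1975).

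Second, for any event $B$, possibly involving independent randomization, the Cauchy–Schwarz inequality gives

$$P_{\mu_1}(B)^2\le P_{\mu_0}(B)\int p_{\mu_1}^2/p_{\mu_0}. \tag{A.1}$$

When $\mu_0$ is the point mass at zero, the integral is the energy of the prior induced by $\mu_1$ on the mean vector.

### A.1 Justification of Perturbation Averaging

*Proof of Lemma 1.* The first identity holds because the argument of $f$ in (4), evaluated at $z=Z$, has law $N(\theta/\lambda,I)$.

For the inequality, let $T_\varrho F(x)=EF\{\varrho x+(1-\varrho^2)^{1/2}\xi\}$. Write $\|F\|_s=\{EF(\xi)^s\}^{1/s}$ for $F\ge0$ and $s\ne0$. The inequality of Borell (1982) states that

$$\|T_\varrho F\|_{s'}\ge\|F\|_s\quad\text{if } s'<s<1\text{ and }0\le\varrho^2\le(1-s)/(1-s').$$

Take $F(x)=f(\theta/\lambda+x)^2$, $\varrho=1/\lambda$, $s=1/2$ and $s'=-q$. The condition holds with equality, and $T_\varrho F(Z-\theta)=g_{f,\lambda}(Z)$. Hence

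$$\{Eg_{f,\lambda}(Z)^{-q}\}^{-1/q}\ge\{Ef(\theta/\lambda+\xi)\}^2 .\qquad\square$$

*Proof of Theorem 2.* Part 1 follows from (A.1).

For part 2, write $K=K(\Theta)$ and $g=g_{f_\Theta,\lambda}$. By (3) and Lemma 1, $E_0g=1$ and $E_\theta g^{-q}\le K^{-q}$ for $\theta\in\lambda\Theta$. Reject when $g>t$, where $t=K^{q/(1+q)}$. By Markov's inequality the two errors are at most $1/t$ and $(t/K)^q=1/t$. Finally, $q/(1+q)=1-2/\lambda^2$.

For part 3, choose $\eta>0$ with $\nu=\lambda^2(1+\eta)/2<1$. Let $\Theta_N$ consist of $N$ orthogonal vectors of squared length $(1+\eta)\log N$. Every prior has energy at least $N^{1+\eta}\sum_jw_j^2\ge N^\eta$.

Under the null, the likelihood ratio $\bar L$ of the uniform prior on $\lambda\Theta_N$ is an average of $N$ independent variables. Each has mean one and $s$th moment $N^{s(s-1)\nu}$. Choose $s\in(1,2]$ with $s\nu<1$. The inequality of von Bahr and Esseen (1965), $E|\sum Y_i|^s\le2\sum E|Y_i|^s$ for independent centered variables, gives

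$$E_0|\bar L-1|^s=O(N^{(s-1)(s\nu-1)})\to0 .$$

The total variation distance between the two hypotheses therefore tends to zero. $\square$

### A.2 Justification of the Confidence Regions

*Properties of the overlap radius.* The function $r_S$ is nondecreasing. Dividing all atoms by $\lambda\ge1$ and applying Jensen's inequality gives

$$r_S(\lambda^2u)\le\lambda r_S(u). \tag{A.2}$$

Thus $r_S$ is identically zero, identically infinite, or positive and finite. If it is zero, then $\|b\|=0$ on $\mathcal D_S$, since a small multiple of any $b$ is feasible in (2). In both degenerate cases the claims below about (5) are immediate.

In the remaining case $\Theta_k$ is nonempty and

$$K(\Theta_k)\ge e^{u_k}. \tag{A.3}$$

Indeed, a prior with smaller energy could be dilated slightly while remaining feasible in (2), which would contradict the definition of $r_S(u_k)$.

*Coverage of (5).* Fix $\beta\in\mathcal B+V_S$ and put $b=\beta-X_S^+X\beta$. Then $b\in\mathcal D_S$, $Xb=Q_SX\beta$, and

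$$\hat c-\beta=X_S^+\epsilon-b,\qquad Q_Sy\sim N(Xb,I)\ \text{ in }H.$$

If $\|b\|\ge2r_S(u_k)$, then $Xb/2\in\Theta_k$. Lemma 1 with $q=1$, together with (3) and (A.3), gives $E_\beta g_k^{-1}\le e^{-u_k}$. Hence $P_\beta(g_k\le e^{u_k/2})\le e^{-u_k/2}$. Summing over such $k$,

$$P_\beta\{\|b\|>2r_S(u_{\hat k})\}\le\sum_{k\ge0}(\alpha/4)^{4^k}\le\alpha/2 .$$

Also, $\|X_S^+\epsilon\|>\gamma_S(\alpha/2)$ has probability at most $\alpha/2$. The coverage is therefore at least $1-\alpha$.

*Radius of (5).* Put $D=|Xb|$. If $D=0$, then $Eg_0=1$, so

$$P_\beta(\hat k>0)\le e^{-u_0/2}=\alpha/4. \tag{A.4}$$

For general $D$, apply (A.1) to the residual $Q_Sy$. This gives

$$P_\beta(g_k>e^{u_k/2})\le\exp(D^2/2-u_k/4).$$

Take the smallest $k$ with $u_k\ge2u_0+2D^2$. The last bound is then at most $\alpha/4$. Since $k\ge1$, we have $u_k\le8u_0+8D^2$. Thus

$$P_\beta(u_{\hat k}\le8u_0+8D^2)\ge1-\alpha/4. \tag{A.5}$$

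*Proof of Theorem 1.* Coverage and (A.4) prove the middle inequality.

For the first inequality, suppose that (1) holds with radius $\rho$. Then $P_\beta(\|\hat c-\beta\|\le\rho)\ge1-2\alpha$ on $V_S$. For nonempty $S$, give $\beta$ a centered normal prior on $V_S$ with covariance $\tau^2(X_S^{\mathsf T}X_S)^{-1}$. The centered posterior has the law of $\{\tau^2/(1+\tau^2)\}^{1/2}X_S^+\epsilon$. Translating a symmetric convex set cannot increase its centered Gaussian probability (Anderson 1955). Letting $\tau\to\infty$ gives $P(\|X_S^+\epsilon\|\le\rho)\ge1-2\alpha$, so $\rho\ge\gamma_S(2\alpha)$. For empty $S$ this is trivial.

Next take a prior $\mu$ that is feasible in (2) at $u=a$. Its atoms belong to $\mathcal B+V_S$. Suppose that they all have seminorm above $2\rho$, and let

$$B=\{\hat R\le\rho,\ \|\hat c\|\le\rho\}.$$

By (1), $P_0(B^c)\le2\alpha$. On $B$ the region misses every atom, so $P_\mu(B)\le\alpha$. Now (A.1) gives $(1-\alpha)^2\le2\alpha e^a=2/3$, contradicting C3. Hence $\rho\ge r_S(a)/2$.

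For the last inequality, let $s$ be the Lipschitz constant of $\epsilon\mapsto\|X_S^+\epsilon\|$. This seminorm dominates the absolute value of a linear functional of norm $s$, so $\gamma_S(2\alpha)\ge sz_\alpha$. Under C3 we have $z_{\alpha/2}\le2z_\alpha$. Therefore

$$\gamma_S(\alpha/2)\le\gamma_S(1/2)+sz_{\alpha/2}\le3\gamma_S(2\alpha)\le3R_S^*.$$

By (A.2), $2r_S(u_0)\le2\sqrt5\,r_S(a)\le4\sqrt5R_S^*$. Since $3+4\sqrt5<12$, the proof is complete. $\square$

*Proof of Theorem 3.* The vectors $y^+$ and $y^-$ are independent. Given $y^+$, the model $\hat S$ is fixed and $y^-/\sqrt2$ follows C1 with parameter $\beta/\sqrt2\in\mathcal B$. Part 1 follows from the coverage of (5). Part 2 follows from (A.4), Theorem 1 and $12\sqrt2<17$.

For part 3, apply (A.5) with $D^2=\Delta^2/2$, and then (A.2). With probability at least $1-\alpha/4$,

$$\hat R\le\sqrt2\Big\{3+4\Big(\frac{8u_0+4\Delta^2}{a}\Big)^{1/2}\Big\}R^*_{\hat S}\le(41+9\Delta)R^*_{\hat S}.\qquad\square$$

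*Proof of Corollary 1.* Let $W=n^{1/2}\hat\Sigma^{-1/2}(\tilde\beta-\beta)$, so that $y=X\beta+(W+\xi')/\sqrt2$. Given $\hat\Sigma$, the vector $y^\circ=X\beta+(\zeta+\xi')/\sqrt2$ follows C1. Given $(\hat\Sigma,W,\zeta)$, the laws of $y$ and $y^\circ$ differ in total variation by at most $\min(1,|W-\zeta|)$. The laws of $(\hat\Sigma,y)$ and $(\hat\Sigma,y^\circ)$ therefore differ by at most $\eta$. $\square$

### A.3 Justification for Weak Signals

We prove Theorem 4.

*Lower bound.* Suppose that (1) holds with radius $\rho$. Then $e_0\le\rho$. Take $c$, $r$, $\mu_0$ and $\mu_1$ as in the definition of $\delta$, and let

$$B=\{\hat R\le\rho,\ \|\hat c-c\|\le\rho+2e_0\}.$$

We have $P_{\mu_0}(B^c)\le2\alpha$. If $r>2\rho+2e_0$, coverage also gives $P_{\mu_1}(B)\le\alpha$, which contradicts (A.1) as before. Hence $\delta\le4\rho$.

*A separating statistic.* Assume $\delta<\infty$ and fix $r>\delta$. Suppose that $A_c$ and $F_c(r)$ are nonempty. We claim that some $f_c\ge0$ satisfies

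$$E_\beta f_c(y)^2\le1\quad(\beta\in A_c),\qquad\{E_{\beta'}f_c(y)\}^2\ge\frac1{4\alpha}\quad(\beta'\in F_c(r)). \tag{A.6}$$

Fix $\beta_0\in A_c$ and put $K=1/(3\alpha)$. For nonnegative $f\in L^2(P_{\beta_0})$, define

$$\Psi(f;\beta,\beta')=2E_{\beta'}f-\tfrac34E_\beta f^2-\tfrac14E_{\beta_0}f^2.$$

The first term is a bounded linear functional, because Gaussian likelihood ratios are square integrable. Each set $\{f\ge0:\Psi(f;\beta,\beta')\ge K\}$ is thus convex and bounded, and it is closed by Fatou's lemma. It is therefore weakly compact.

Consider finitely many pairs $(\beta_i,\beta_i')\in A_c\times F_c(r)$ and a probability vector $\omega$. Put

$$\mu_0=\tfrac34\sum_i\omega_i\delta_{\beta_i}+\tfrac14\delta_{\beta_0},\qquad\mu_1=\sum_i\omega_i\delta_{\beta_i'}.$$

Truncating $f=p_{\mu_1}/p_{\mu_0}$ shows that

$$\sup_{f\ge0\text{ bounded}}\sum_i\omega_i\Psi(f;\beta_i,\beta_i')=\int p_{\mu_1}^2/p_{\mu_0}>K,$$

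where the inequality holds because $r>\delta$. The expression being maximized is concave in $f$, and is affine and continuous in $\omega$ on a compact simplex. The minimax theorem (Fan 1953) gives a single $f$ with $\Psi\ge K$ for all these pairs. By weak compactness, a single $f$ works for every pair in $A_c\times F_c(r)$.

For this $f$, the number $M^2=\sup_{A_c}E_\beta f^2$ is finite and positive. For every $\beta'\in F_c(r)$,

$$2E_{\beta'}f\ge K+\tfrac34M^2\ge2(3K/4)^{1/2}M.$$

Thus $f_c=f/M$ satisfies (A.6).

*The region.* Put $\tau=\sqrt{10}$. Draw independent standard normal vectors $\xi_1,\ldots,\xi_{10}$ with average $\bar\xi$. The vectors $y_l=y+\tau(\xi_l-\bar\xi)$ are independent $N(X\beta,\tau^2I)$.

By scaling, each of $y_1,\ldots,y_5$ yields an estimate whose error on $\mathcal B_0$ is at most $1.1\tau e_0$ with probability at least $1-2\alpha$. Choose an estimate lying within $2.2\tau e_0$ of at least three of the five, counting itself. If there is none, choose the first. Round it to a point $\hat c$ of a fixed countable dense set, with error at most $0.7\tau e_0$.

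If at least three estimates are accurate, the chosen one is within $2.2\tau e_0$ of an accurate estimate. Thus, for $\beta\in\mathcal B_0$,

$$P_\beta(\|\hat c-\beta\|>4\tau e_0)\le10(2\alpha)^3\le\alpha/2. \tag{A.7}$$

Put $c=\hat c/(2\tau)$. If $F_c(r)$ is empty, use radius $2\tau r$. Otherwise, if $A_c$ is empty, use radius $\infty$. In the remaining case compute

$$G=\prod_{l=6}^{10}g_{f_c,2}(y_l/\tau).$$

Use radius $2\tau r$ if $G\le(4\alpha)^{-5/2}$, and radius $\infty$ otherwise.

Condition on $\hat c$. If $\beta\in\mathcal B$ and $\|\beta-\hat c\|>2\tau r$, then $\beta/(2\tau)\in F_c(r)$. In the case where $G$ is computed, Lemma 1 and (A.6) give $EG^{-1}\le(4\alpha)^5$. The finite radius is therefore used with probability at most $(4\alpha)^{5/2}\le\alpha/2$. This proves coverage.

If $\beta\in\mathcal B_0$ and $\|\beta-\hat c\|\le4\tau e_0$, then $\beta/(2\tau)\in A_c$, so $EG\le1$ whenever $G$ is computed. The infinite radius is then used with probability at most $\alpha/2$. Together with (A.7), this proves (1) with $\rho=2\sqrt{10}\,r<7r$. Let $r\downarrow\delta$. $\square$

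### A.4 Justification of the Convex Program

We prove Theorem 5. Here $X\mathcal D_S=H_S$, and $c_j^{\mathsf T}b=\langle t_j,Xb\rangle$ for $b\in\mathcal D_S$. The relevant alternatives are therefore

$$\Theta(r)=\{v\in H_S:\max_j\langle t_j,v\rangle\ge r\}.$$

Label each atom of a prior on $\Theta(r)$ by an index $j$ with $\langle t_j,v\rangle\ge r$. Replace the atoms having the same label by their conditional mean. The new atoms remain in $\Theta(r)$. The energy does not increase, by Jensen's inequality applied to each argument of $e^{\langle v,v'\rangle}$ in turn.

Write $m_j=w_jv_j$. Missing labels can be added with arbitrarily small weights, so $K(\Theta(r))=K_S(r)$.

To prove convexity, mix the labeled priors corresponding to two feasible points of (7). The energy of the mixture is at most the corresponding average of their energies, because energy is a squared norm. Merging equal labels does not increase it, and produces the prior whose coordinates $(w,m)$ are the convex combination of the two points.

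Finally, take a minimizing sequence of priors with at most $2N$ atoms. Their likelihood ratios converge in $L^2$ to the minimum norm element $h$. Along a subsequence they converge almost everywhere, the weights converge, and each atom either converges or tends to infinity. Since $L_v(x)\to0$ as $|v|\to\infty$, the function $h$ is the weighted sum over the convergent atoms. Their weights sum to one because $Eh(\xi)=1$.

The infimum is thus attained, and the formula for $r_S$ follows. Substituting this mixture in (4) and integrating over $\xi$ gives the formula for $g_k$. $\square$

### A.5 Justification of the Fourth-Root Bound

We prove Theorem 6. Since $0\in\mathcal B_0$, Theorem 1 gives

$$R^*(\mathcal B_0,\mathbb R^p)\ge r_\emptyset(a)/2.$$

Use the vectors $t_j$ for $S=\emptyset$. If they all vanish there is nothing to prove. Let $\xi$ be standard normal in $\mathrm{range}(X)$. The seminorm of the OLS error has the law of $\max_j\langle t_j,\xi\rangle$. Let $M$ be its median, $B$ the event that it is at least $M$, and $J$ the first maximizing index. For indices of positive conditional probability, put

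$$w_j=P(J=j\mid B),\qquad v_j=E(\xi\mid B,J=j).$$

Then $\langle t_j,v_j\rangle\ge M$. Since $P(B,J=j)\ge w_j/2$, Jensen's inequality gives

$$e^{|v_j|^2}\le E(e^{\langle v_j,\xi\rangle}\mid B,J=j)\le2e^{|v_j|^2/2}/w_j.$$

Hence $e^{|v_j|^2/2}\le2/w_j$.

Put $s=\log2/\log4N$, so that $s\le1/2$. By Jensen's inequality, the prior with atoms $s^{1/4}v_j$ and weights $w_j$ has energy at most

$$\sum_jw_jE\big(e^{s^{1/2}\langle v_j,\xi\rangle}\mid B\big)\le2\sum_jw_je^{s|v_j|^2/2}\le2\sum_jw_j(2/w_j)^s\le2(4N)^s=4.$$

Since $4\le e^a$, we obtain $r_\emptyset(a)\ge s^{1/4}M$.

A point prior of length $a^{1/2}$ along the longest $t_j$ gives $r_\emptyset(a)\ge a^{1/2}\max_j|t_j|$. Also, $z_\alpha\le[2\log\{1/(2\alpha)\}]^{1/2}\le1.6a^{1/2}$. Therefore

$$\gamma_{\rm OLS}\le M+z_\alpha\max_j|t_j|\le\{1.1(\log4N)^{1/4}+1.6\}r_\emptyset(a)\le3(\log4N)^{1/4}r_\emptyset(a).$$

This proves the first bound.

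For the standardized maximum norm, $t_1,\ldots,t_p$ are unit vectors with Gram matrix $\Omega$. The uniform prior on $\{\pm rt_j\}$ has energy

$$p^{-2}\sum_{j,k}\cosh(r^2\Omega_{jk})\le1+e^{r^2}p^{-2}\,\mathrm{tr}\,\Omega^2.$$

Here we used $\cosh(xt)-1\le t^2(\cosh x-1)$ for $|t|\le1$. Taking $r^2=\log(p^2/\mathrm{tr}\,\Omega^2)$ makes the bound equal to 2, and proves the second assertion. $\square$

### A.6 Justification of the Collinear Example

We prove Proposition 1. Up to an isometry, the vectors $t_j$ for $S=\emptyset$ are

$$t_j=\big((1-\kappa)^{1/2}U_j,\ \kappa^{1/2}\mathbf e_j\big)\in\mathbb R^d\times\mathbb R^p,$$

where $U_j$ is the $j$th row of $U$ and $\mathbf e_j$ is a coordinate vector.

Choose $U_j$ to match the signs of the first $d$ coordinates of a standard normal vector $\xi$. Then $\langle t_j,\xi\rangle=\{(2/\pi)^{1/2}+o_P(1)\}d^{1/2}$. With the Bonferroni upper bound, this gives $\gamma_{\rm OLS}\asymp d^{1/2}$. Theorem 6 then gives the lower bound on $R_S^*$.

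For the upper bound, consider a prior on $\Theta(r)$ with energy at most $e^u$. Each atom $v=(v',v'')$ satisfies $|v'|\ge r/2$ or $\max_j|v_j''|\ge x$, where $x=r/(2\kappa^{1/2})$. One of these cases has prior probability at least $1/2$.

In the first case, expand the energy as $\sum_{k\ge0}|Ev^{\otimes k}|^2/k!$ and retain the term $k=2$. This gives

$$e^u\ge\frac{(E|v'|^2)^2}{2d}\ge\frac{r^4}{128d}.$$

In the second case, apply (A.1) to the event that one of the last $p$ coordinates of the observation is at least $x$ in absolute value. Its probability is at least $1/4$ under the prior and at most $pe^{-x^2/2}$ under the null. Thus $r^2\le8\kappa(u+\log16p)$.

In both cases $r=O(d^{1/4})$ for fixed $u$. Since $\mathcal D_S\subset\mathcal D_\emptyset$, it follows that $r_S(u_0)\le r_\emptyset(u_0)=O(d^{1/4})$.

It remains to bound $\gamma_S$. The matrix $\Pi=(d/p)UU^{\mathsf T}$ is an orthogonal projection, and $X^{\mathsf T}X\succeq\kappa^{-1}(I-\Pi)$. If $|S|\le p/(2d)$, then $\mathrm{tr}\,\Pi_{SS}\le1/2$, so $(X_S^{\mathsf T}X_S)^{-1}\preceq2\kappa I$. Hence

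$$\gamma_S(\alpha/2)\le\{4\kappa\log(2p/\alpha)\}^{1/2}=O(d^{1/4}).$$

Theorem 1 completes the proof. $\square$

## REFERENCES

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010), "On Combinatorial Testing Problems," *The Annals of Statistics*, 38, 3063–3092.

Anderson, T. W. (1955), "The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Baraud, Y. (2004), "Confidence Balls in Gaussian Regression," *The Annals of Statistics*, 32, 528–551.

Borell, C. (1975), "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae*, 30, 207–216.

— (1982), "Positivity Improving Operators and Hypercontractivity," *Mathematische Zeitschrift*, 180, 225–234.

Cai, T. T. and Guo, Z. (2017), "Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity," *The Annals of Statistics*, 45, 615–646.

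Cai, T. T. and Low, M. G. (2006), "Adaptive Confidence Balls," *The Annals of Statistics*, 34, 202–228.

Fan, J. and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Fan, K. (1953), "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.

Genovese, C. and Wasserman, L. (2008), "Adaptive Confidence Bands," *The Annals of Statistics*, 36, 875–905.

Ingster, Yu. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Kahane, J.-P. (1985), "Sur le chaos multiplicatif," *Annales des Sciences Mathématiques du Québec*, 9, 105–150.

Li, K.-C. (1989), "Honest Confidence Regions for Nonparametric Regression," *The Annals of Statistics*, 17, 1001–1008.

Liu, J., van Handel, R., and Verdú, S. (2020), "Second-Order Converses via Reverse Hypercontractivity," *Mathematical Statistics and Learning*, 2, 103–163.

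Low, M. G. (1997), "On Nonparametric Confidence Intervals," *The Annals of Statistics*, 25, 2547–2554.

Minnier, J., Tian, L., and Cai, T. (2010), "A Perturbation Method for Inference on Regularized Regression Estimates," Harvard University Biostatistics Working Paper 119.

Nickl, R. and van de Geer, S. (2013), "Confidence Sets in Sparse Regression," *The Annals of Statistics*, 41, 2852–2876.

Ning, Y. and Cheng, G. (2020), "Sparse Confidence Sets for Normal Mean Models," arXiv:2008.07107.

Pötscher, B. M. (2009), "Confidence Sets Based on Sparse Estimators Are Necessarily Large," *Sankhyā, Series A*, 71, 1–18.

Rasines, D. G. and Young, G. A. (2023), "Splitting Strategies for Post-Selection Inference," *Biometrika*, 110, 597–614.

Robins, J. and van der Vaart, A. (2006), "Adaptive Nonparametric Confidence Sets," *The Annals of Statistics*, 34, 229–253.

Shamov, A. (2016), "On Gaussian Multiplicative Chaos," *Journal of Functional Analysis*, 270, 3224–3261.

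von Bahr, B. and Esseen, C.-G. (1965), "Inequalities for the rth Absolute Moment of a Sum of Random Variables, 1 ≤ r ≤ 2," *The Annals of Mathematical Statistics*, 36, 299–303.

Zhou, K., Li, K.-C., and Zhou, Q. (2019), "Honest Confidence Sets for High-Dimensional Regression by Projection and Shrinkage," arXiv:1902.00535.

Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, 101, 1418–1429.

Zrnic, T. and Fithian, W. (2022), "Locally Simultaneous Inference," arXiv:2212.09009.
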